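# Submodular Maximization under Many Supermodular Constraints: Constant-Overflow Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava and Teng recently introduced a weak notion of curvature $\gamma$ for supermodular costs and analyzed a greedy algorithm for submodular maximization under one such budget. We show that their condition suffices to handle any number of budgets at once. Suppose that the solution must be a base of a matroid and that each element takes part in at most $\Delta$ budgets. For an objective of curvature $c$, our value-oracle algorithm achieves the optimal ratio $1-c/e-\varepsilon$. It exceeds each budget by a factor that depends only on $\gamma$, $\Delta$ and $\varepsilon$. As $\gamma\to1$, this factor grows as $2^{\Theta(\log^2(1/(1-\gamma)))}$, and we prove that such growth is unavoidable. As consequences, we obtain constant-factor approximations for load balancing and for min-max spanning trees with supermodular loads. For load balancing the factor tends to $2$ as $\gamma\to0$, which extends the theorem of Lenstra, Shmoys and Tardos. The proof rests on an approximate convexity theorem for costs of bounded curvature and on a method of iterative rounding for nonlinear constraints.

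## 1 Introduction

Linear budgets remain tractable even when there are very many of them. One solves a linear program and rounds it iteratively, and the error depends only on how many budgets a single element affects. This principle underlies the Beck–Fiala theorem [BF], scheduling on unrelated machines [LST], and degree-bounded matroid optimization [KLS].

Interference and coordination make costs supermodular, and then both steps break down. The natural relaxation is not convex. Moreover, a rounding step that preserves every cost to first order can increase them to second order.

Srivastava and Teng [ST] identified a curvature condition under which a greedy algorithm handles one supermodular budget. We show that this condition restores both steps of the linear theory, up to constant factors.

### 1.1 Algorithmic Characterizations

Let $\mathcal M$ be a matroid on a set $V$ of $n$ elements. We consider the problem

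$$\max f(B)\quad\text{subject to}\quad B\text{ is a base of }\mathcal M,\qquad g_j(B)\le\theta_j\quad(j=1,\dots,m). \tag{1}$$

Here $f$ is submodular, each $g_j$ is supermodular, and $\theta_j>0$. All functions are monotone, vanish on $\varnothing$, and are given by value oracles. The cost $g_j$ depends only on a subset $V_j\subseteq V$, and each element lies in at most $\Delta\ge1$ of these subsets. Requiring a base lets us insist that every job is assigned or every node is connected. The version with independent sets reduces to (1) by adding dummy elements.

A cost $g$ has *curvature* at most $\gamma$ in the sense of [ST] if

$$g(S\cup T)\le g(S)+K\,g(T)\quad\text{whenever } g(S)\le g(T),\qquad\text{where } K=\frac1{1-\gamma}. \tag{2}$$

We write $p=\log_2(K+1)$. For example, if the $v_i$ are nonnegative vectors of any dimension, then $g(S)=\|\sum_{i\in S}v_i\|_p^p$ is supermodular and satisfies (2).

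**Theorem 1 (Constant Overflow).** *Fix $\gamma,\varepsilon\in(0,1)$. Suppose that every $g_j$ has curvature at most $\gamma$, that $f$ has submodular curvature $c\in[0,1]$, and that (1) is feasible with optimal solution $O$. A randomized polynomial-time algorithm finds, with high probability, a base $B$ such that*

$$f(B)\ge\Big(1-\frac ce-\varepsilon\Big)f(O)\qquad\text{and}\qquad g_j(B)\le\Big(\frac{C K^4\Delta}{\varepsilon^3}\Big)^{p}\theta_j\quad\text{for all } j,$$

*where $C$ is an absolute constant.*

The overflow is independent of $n$ and $m$. The ratio $1-c/e$ is optimal even with no budgets [SVW]. Some dependence on $\Delta$ is needed even for modular costs, since vector scheduling has no constant-factor approximation unless NP = ZPP [CK].

For fixed $\Delta$ and $\varepsilon$, the overflow is $2^{O(\log^2K)}$ as $K\to\infty$. This is the right order of growth.

**Theorem 2 (Tightness in the Curvature).** *Suppose that $q=\lfloor\log_{20}K\rfloor\ge3$. Any algorithm that achieves overflow below $2^{q(q-2)}$ with probability at least $1/2$ needs $2^{\Omega_\gamma(n)}$ value queries. This holds even if $m=1$, $f=0$ and $\mathcal M$ is uniform.*

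We also consider the dual problem of minimizing the largest cost. Its basic case is *load balancing*: partition a set of jobs into $S_1,\dots,S_m$ so as to minimize $\max_j g_j(S_j)$. Define

$$\Lambda=\min_{r\in\mathbb N:\ 2^r>K}\ \frac{K^{r+1}}{1-K2^{-r}}.$$

Taking $r=\lceil\log_2 2K\rceil$ gives $1\le\Lambda\le2(8K)^p$. Taking $r=\lceil\log_2(1/\gamma)\rceil$ gives $\Lambda=1+O(\gamma\log\frac1\gamma)$ as $\gamma\to0$.

**Theorem 3 (Load Balancing).** *Fix $\gamma,\varepsilon\in(0,1)$. Load balancing with any number of machines, each with its own supermodular cost of curvature at most $\gamma$, has a randomized polynomial-time $(1+K\Lambda+\varepsilon)$-approximation. The lower bound of Theorem 2 applies already to two machines.*

### 1.2 Many Supermodular Constraints in Applications

The applications in [ST] lead to many budgets as soon as the costs are local.

**Teams of Debating Agents:** A pool of agents must be divided among many tasks, and each team has its own communication budget. The elements are agent–task pairs, $\mathcal M$ is a partition matroid, and $\Delta=1$.

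**Sensor Networks with Local Interference:** A network must be connected by a spanning tree, and the links chosen at a node interfere with one another. Here $\mathcal M$ is graphic and $\Delta=2$.

**Scheduling with Contention:** Jobs on a machine compete for its resources, and the load is an $\ell_p$ norm of their total demand. For fixed $p$, our factor is independent of the numbers of jobs, machines and resources.

### 1.3 Approximation Results in Similar Problems

For one budget and no matroid, the greedy algorithm of [ST] has ratio $1-e^{-(1-\gamma)}$ and overflow $K+1$. In that setting it is faster than our algorithm and overflows less. Under the stricter curvature of Bai and Bilmes [BB], a cost is within a constant factor of a modular function, so the linear theory applies directly. Condition (2) allows no such reduction.

Other results need explicit costs. Makarychev and Sviridenko [MS] minimize one sum of convex functions of linear loads, including over matroid bases. Paccagnan and Gairing [PG] give tight bounds for total cost in congestion games. Klimm et al. [KPRS] handle a constant number of convex quadratic budgets.

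Load balancing has a $2$-approximation for modular costs [LST]. For submodular costs, polynomially many queries cannot achieve a factor $o(\sqrt{n/\ln n})$ [SF]. Machine-dependent symmetric norms also rule out a constant factor under standard assumptions [ABP]. We know of no earlier constant factor under (2). For modular costs, rounding with error $O(\Delta)$ over matroid bases is due to Király, Lau and Singh [KLS]; see [BLRT] for a weighted version.

Our proof borrows several ideas:

- We round one bit at a time [LSV] and drop constraints that have few undecided variables [BF, KLS].
- We steer by the Hessian of a potential, as in discrepancy minimization [LRR, PV].
- We treat the objective by an approximate-or-separate scheme [BNW], using non-oblivious gradients [FW, ZDCHY] and the decomposition of [SVW].

The new ingredients are Theorem 5, which supplies separating hyperplanes for the costs, and Lemmas 7 and 8, which supply directions in which to round.

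## 2 Background

We write $g(T\mid S)=g(S\cup T)-g(S)$. The submodular curvature of $f$ is the least $c\ge0$ such that $f(i\mid V\setminus\{i\})\ge(1-c)f(i)$ for all $i$.

**Normalization.** Scale the costs so that $\theta_j=1$, and delete every element with $g_j(i)>1$ for some $j$. Guess the element of $O$ with the largest singleton value and delete all elements of larger value. The base $O$ survives. After scaling $f$, we may assume

$$g_j(i)\le1,\qquad f(i)\le1\le f(O).$$

The only exception is $f\equiv0$, where the claim about $f$ is trivial. The algorithm tries every guess and keeps the best output that is a base of the original matroid and meets the overflow bound.

**Consequences of curvature.** Supermodular costs are superadditive on disjoint sets. In the other direction, (2) gives

$$g(S\cup T)\le K\big(g(S)+g(T)\big). \tag{3}$$

Merging sets in pairs for $\lceil\log_2N\rceil$ rounds also gives

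$$g(S_1\cup\dots\cup S_N)\le(2N)^p\max_a g(S_a). \tag{4}$$

In particular $g_j(V)\le(2n)^p$. For fixed $\gamma$, sampling therefore estimates all expectations below to any inverse-polynomial additive error, with high probability. We condition on these estimates being accurate.

**Extensions.** For $x\in[0,1]^V$, let $R(x)$ contain each $i$ independently with probability $x_i$. The multilinear extensions are $F(x)=\mathbb Ef(R(x))$ and $G(x)=\mathbb Eg(R(x))$. They are nondecreasing, with $\partial_iF\le1$ and $\partial_{ik}F\le0\le\partial_{ik}G$. Hence $F$ is concave and $G$ is convex along nonnegative directions.

For $y\ge0$ we also use the *Poisson extension*

$$\hat G(y)=G\big((1-e^{-y_i})_{i\in V}\big).$$

It satisfies $\hat G\le G$ on the cube, $\partial_{ii}\hat G\le0$, and $\partial_{ik}\hat G\ge0$ for $i\ne k$. The next lemma is proved in Appendix A.1.

**Lemma 4 (Growth).** *For $x\in[0,1]^V$, $y\ge0$ and $\lambda\ge1$:*

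*(a) $G(x)\le2K\,G(x/2)$ and $\hat G(2y)\le2K\,\hat G(y)$;*

*(b) $\hat G(\lambda x)\le\lambda^{4K}\hat G(x)$;*

*(c) $0\le\partial_i\hat G(y)\le K(1+\hat G(y))$.*

**Matroids.** Let $P$ be the base polytope of $\mathcal M$. Projection onto $P$, line search in $P$, and decomposition of a point into at most $n$ bases take polynomial time.

For $z\in P$, the *tight* sets, those with $z(S)=\operatorname{rank}(S)$, form a lattice. Consequently one can compute a partition of $V$ into *blocks* such that each block has integral $z$-sum and every tight set is a union of blocks [Sch].

Swap rounding turns $z\in P$ into a random base $B\subseteq\operatorname{supp}(z)$ with $\mathbb Ef(B)\ge F(z)$ [CVZ].

## 3 Methods and Analysis

The algorithm finds a fractional base and makes it coarser, one bit at a time. Once every nonzero coordinate is at least a constant, curvature shows that the entire support is affordable.

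> **Algorithm 1: Relax and coarsen**
>
> 1. Find $x\in P$ with large $F(x)$ and with every $G_j(x)$ bounded (Lemma 6).
> 2. Move $x$ to a fine grid $s\mathbb Z^V$, where $1/s$ is a power of two.
> 3. While $s<s_0$, move $x$ to the grid $2s\mathbb Z^V$ (Lemma 9) and double $s$.
> 4. Return a base obtained from $x$ by swap rounding.

The threshold $s_0$ is chosen in Section 3.3.

### 3.1 Fractional Selection based on Approximate Convexity

A tangent plane of $G$ need not lie below $G$. We obtain a valid lower bound by measuring marginal costs on a sparser random set and correcting with (3).

**Theorem 5 (Approximate Convexity).** *For every $x\in[0,1]^V$ there is an affine function $L_x$, whose coefficients can be estimated from value queries, such that*

$$L_x(\mathbf 1_S)\le g(S)\ \text{ for all } S\subseteq V,\qquad L_x(x)\ge G(x)/\Lambda.$$

*In particular, the convex function $\sup_xL_x$ lies between $G/\Lambda$ and $G$.*

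*Proof.* Let $r$ attain the minimum defining $\Lambda$, let $t=2^{-r}$, and let $R=R(tx)$. Put

$$w_i=\mathbb E\,g(i\mid R)=(1-tx_i)\,\partial_iG(tx),\qquad L_x(y)=\frac{\langle w,y\rangle-(K-1)G(tx)}K.$$

By supermodularity and (3),

$$\langle w,\mathbf 1_S\rangle\le\mathbb E\,g(S\mid R)\le Kg(S)+(K-1)G(tx).$$

This is the first inequality. Convexity along the ray through $x$ gives $\langle w,x\rangle\ge(1-t)G(tx)/t$. Applying Lemma 4(a) $r$ times, we get

$$L_x(x)\ge\frac{2^r-K}K\,G(tx)\ge\frac{2^r-K}{K(2K)^r}\,G(x)=\frac{G(x)}\Lambda.$$

Finally, $L_x(y)=\mathbb EL_x(\mathbf 1_{R(y)})\le G(y)$ for every $y$ in the cube. ∎

**Lemma 6 (Fractional Solution).** *For every fixed $\eta>0$, one can find in polynomial time a point $x\in P$ with $F(x)\ge(1-c/e)f(O)-\eta$ and $G_j(x)\le(1+\eta)\Lambda$ for all $j$.*

*Proof idea.* If a cost is too large at $x$, Theorem 5 separates $x$ from $\mathbf 1_O$. If the objective is too small, a non-oblivious gradient does so. An online learning algorithm cannot be separated from a fixed point in every round. Appendix A.2 gives the complete proof.

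### 3.2 Rounding based on Concave Directions

For linear constraints, iterative rounding needs only a direction orthogonal to the active constraints. We also need the second-order change to be nonpositive. The following class of Hessians provides enough such directions.

For $\kappa\ge1$, call a symmetric matrix $A$ *$\kappa$-tame* if its off-diagonal entries are nonnegative, its diagonal entries are nonpositive, and

$$A\succeq\kappa\operatorname{Diag}(A).$$

Nonnegative combinations of $\kappa$-tame matrices are $\kappa$-tame. The property is also preserved under $A\mapsto DAD$ for a positive diagonal matrix $D$.

**Lemma 7 (Many Concave Directions).** *Let $A$ be $\kappa$-tame. Take $N$ vectors of the form $e_i-e_k$ with disjoint supports. Their span contains a subspace of dimension at least $N/\kappa$ on which $A$ is negative semidefinite.*

*Proof.* Let $E$ have these vectors as columns. Put $A'=E^\top AE$ and $D=-E^\top\operatorname{Diag}(A)E$. The supports are disjoint, so $D$ is a nonnegative diagonal matrix. We have $A'\succeq-\kappa D$. If column $a$ is $e_i-e_k$, then

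$$A'_{aa}=A_{ii}+A_{kk}-2A_{ik}\le-D_{aa}.$$

If $D_{aa}=0$, the positive semidefinite matrix $A'+\kappa D$ has a zero diagonal entry. Row $a$ of $A'$ then vanishes, and this index contributes a full dimension.

On the remaining $N_1$ indices, $D^{-1/2}A'D^{-1/2}$ has trace at most $-N_1$, and all its eigenvalues are at least $-\kappa$. So it has at least $N_1/\kappa$ negative eigenvalues. ∎

We now replace the costs and the objective by nearby functions with tame Hessians. Let $x\in P\cap s\mathbb Z^V$, where $1/s\ge2$ is a power of two, and suppose that

$$\delta:=(\Delta s)^{1/3}\le\frac1{8K}.$$

Coordinates with $x_i=0$ stay at zero and are omitted. We work in the polytope

$$Q=\big\{z\in P:\ 2s\lfloor x_i/2s\rfloor\le z_i\le2s\lceil x_i/2s\rceil\ \text{ for all } i\big\}.$$

For $z\in Q$, put $u=(1-\nu)z+\nu x$ with $\nu=\delta/n$. Then $\nu s\le u_i\le\min\{1,2x_i\}$. Let $\tau$ be a single exponential random variable of mean $1$, and define

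$$y_i^{\pm}=u_i\Big(\frac{2x_ie^{\tau}}{u_i}\Big)^{\pm\delta},\qquad\Phi_j(z)=\mathbb E\,\hat G_j(y^+)\quad(j\ge1),\qquad\Phi_0(z)=-\mathbb E\,F(y^-).$$

Note that $y^-\le u\le y^+$. The power of $u_i$ makes the diagonal of the Hessian negative. The random scale $e^\tau$ bounds the off-diagonal entries in terms of that diagonal.

**Lemma 8 (Potentials).** *For all $z\in Q$:*

*(a) $\Phi_j(x)\le e^{12K\delta}\hat G_j(x)$ and $\hat G_j(z)\le e^{8K\delta}\Phi_j(z)$ for $j\ge1$;*

*(b) $-\Phi_0(x)\ge(1-2\delta)F(x)$ and $F(z)\ge-\Phi_0(z)-\delta$;*

*(c) $\nabla^2\Phi_j(z)$ is $\kappa$-tame for every $j\ge0$, where $\kappa=2/\delta^2$.*

*Proof.* (a) At $z=x$ we have $y^\pm=(2e^\tau)^{\pm\delta}x$. Since $4K\delta\le1/2$, Lemma 4(b) gives

$$\Phi_j(x)\le\frac{2^{4K\delta}}{1-4K\delta}\,\hat G_j(x)\le e^{12K\delta}\hat G_j(x).$$

Since $y^+\ge(1-\nu)z$, the same lemma gives $\hat G_j(z)\le(1-\nu)^{-4K}\Phi_j(z)\le e^{8K\delta}\Phi_j(z)$.

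(b) Concavity along rays gives $-\Phi_0(x)\ge2^{-\delta}F(x)/(1+\delta)\ge(1-2\delta)F(x)$. Also $F(y^-)\le F(u)\le F(z)+\nu n$.

(c) If $j\ge1$, let $(H,\sigma,y)=(\hat G_j,+1,y^+)$. If $j=0$, let $(H,\sigma,y)=(-F,-1,y^-)$. In both cases,

$$\sigma\,\partial_iH\ge0,\qquad\partial_{ii}H\le0,\qquad\partial_{ik}H\ge0\quad(i\ne k).$$

Set $a=1-\sigma\delta$, so that $y_i$ is proportional to $u_i^ae^{\sigma\delta\tau}$. Define

$$\pi_i=\mathbb E[\sigma y_i\,\partial_iH(y)]\ge0,\qquad h_{ik}=\mathbb E[y_iy_k\,\partial_{ik}H(y)],\qquad A_{ik}=u_iu_k\frac{\partial^2\Phi_j}{\partial u_i\,\partial u_k}.$$

It suffices to show that $A$ is $\kappa$-tame. By the chain rule,

$$A_{ik}=a^2h_{ik}\ge0\quad(i\ne k),\qquad A_{ii}=-a^2|h_{ii}|-a\delta\pi_i\le0. \tag{5}$$

Fix $i$, and view $w=\sigma y_i\,\partial_iH(y)\ge0$ as a function of $\tau$. Then

$$w'=\sigma\delta w+\delta\sum_ky_iy_k\,\partial_{ik}H(y).$$

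Since $w=O(e^{\delta\tau})$, integration by parts gives $\mathbb Ew'(\tau)=\mathbb Ew(\tau)-w(0)\le\pi_i$. Hence $\delta\sum_kh_{ik}\le a\pi_i$. Combining this with (5),

$$\sum_{k\ne i}A_{ik}\le\frac{a^3\pi_i}\delta+a^2|h_{ii}|\le\frac{a^2}{\delta^2}|A_{ii}|\le(\kappa-1)|A_{ii}|.$$

So $A-\kappa\operatorname{Diag}(A)$ is diagonally dominant with a nonnegative diagonal. It is therefore positive semidefinite. ∎

**Lemma 9 (Removing One Bit).** *In time polynomial in $n$, $m$ and $1/s$, one can find $x'\in P\cap2s\mathbb Z^V$ with*

$$F(x')\ge(1-2\delta)F(x)-26\delta,\qquad1+\hat G_j(x')\le e^{44K\delta}\big(1+\hat G_j(x)\big)\quad(j\ge1).$$

*Proof.* We move a point $z$ through $Q$, starting at $x$. Call $i$ *free* if $z_i\notin2s\mathbb Z$. Only free coordinates move, and we stop when none is left.

Put $V_0=V$ and $L=3\kappa(\Delta+1)$. We maintain a set $J$ of active indices, initially $\{0,\dots,m\}$. An index $j$ is dropped as soon as $V_j$ has at most $L$ free elements. With $\mu=\delta^3/(2n)$, define

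$$W(z)=\sum_{j\in J}\xi_j(z)^3-\mu\|z\|_2^2,\qquad\xi_j(z)=\max\{0,\Phi_j(z)-\Phi_j(x)\}.$$

**Finding a direction.** Suppose that $N>0$ elements are free. Counting incidences gives

$$|J|<\frac{(\Delta+1)N}L=\frac N{3\kappa}.$$

Every block of $z$ has integral sum, so no block contains exactly one free element. We can thus form at least $N/3$ disjoint pairs $\{i,k\}$ of free elements, each inside a block. Let $U$ be the span of the corresponding vectors $e_i-e_k$. These vectors preserve every constraint of $Q$ that is tight at $z$.

The Hessian of $W$ is

$$\nabla^2W=\sum_{j\in J}3\xi_j^2\,\nabla^2\Phi_j+\sum_{j\in J}6\xi_j\,\nabla\Phi_j\nabla\Phi_j^\top-2\mu I.$$

The first sum is $\kappa$-tame by Lemma 8(c). By Lemma 7, it is negative semidefinite on a subspace of $U$ of dimension at least $N/(3\kappa)>|J|$. This subspace contains a unit vector $d$ orthogonal to $\nabla\Phi_j$ for all $j\in J$. For this vector,

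$$d^\top\nabla^2W\,d\le-2\mu. \tag{6}$$

**Taking a step.** We have $u_i\ge\nu s$, $g_j\le(2n)^p$, $f\le n$ and $\mathbb Ee^{4\delta\tau}\le2$. Thus the derivatives of each $\Phi_j$ up to order three are polynomially bounded on $Q$. Those up to order two are expectations with polynomially bounded variance, so they can be estimated. In particular, $\nabla^2W$ is $\Gamma$-Lipschitz for some polynomially bounded $\Gamma\ge1$. Put $\lambda_0=\mu/\Gamma$.

By (6), sufficiently accurate estimates yield a unit vector $d\in U$ with $d^\top\nabla^2W\,d\le-\mu$. We choose its sign so that $\langle\nabla W,d\rangle\le\mu\lambda_0/8$. Move to $z+\lambda d$, where $\lambda\le\lambda_0$ is as large as $Q$ permits. By Taylor's theorem, $W$ changes by at most

$$\frac{\mu\lambda_0\lambda}8-\frac{\mu\lambda^2}2+\frac{\Gamma\lambda^3}6\le\frac{\mu\lambda_0\lambda}8-\frac{\mu\lambda^2}3.$$

A full step, with $\lambda=\lambda_0$, decreases $W$ by at least $\mu\lambda_0^2/5$. A shorter step increases $W$ by at most $\mu$ and lowers the dimension of the minimal face of $Q$ containing $z$. That dimension never increases, so there are at most $n$ short steps. Dropping an index does not increase $W$.

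Initially $W\le0$, so $-\mu n\le W\le\mu n$ throughout. There are thus at most $10n/\lambda_0^2$ full steps, and the process ends at a point $x'\in P\cap2s\mathbb Z^V$.

**Bounding the loss.** Let $z$ be the point at which $j$ is dropped. There $\xi_j^3\le2\mu n=\delta^3$, so $\Phi_j(z)\le\Phi_j(x)+\delta$. Lemma 8 gives

$$1+\hat G_j(z)\le e^{20K\delta}\big(1+\hat G_j(x)\big)\ \text{ if } j\ge1,\qquad F(z)\ge(1-2\delta)F(x)-2\delta\ \text{ if } j=0.$$

Afterwards at most $L$ coordinates of $V_j$ move, so

$$\sum_{i\in V_j}|x_i'-z_i|\le2sL\le\frac{24\Delta s}{\delta^2}=24\delta.$$

By Lemma 4(c), this multiplies $1+\hat G_j$ by at most $e^{24K\delta}$. For $j=0$, it lowers $F$ by at most $24\delta$. ∎

### 3.3 Main Guarantees

The losses in Lemma 9 shrink geometrically as the grid gets finer. Their total is therefore independent of the number of bits removed.

*Proof of Theorem 1.* Put $\delta_0=\varepsilon/(300K)$. Let $s_0$ be the largest power of two with $\Delta s_0\le\delta_0^3$.

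**The starting point.** Apply Lemma 6 with $\eta=\varepsilon/8$. Write the result as a convex combination of at most $n$ bases. Round the coefficients to multiples of a power of two $s\le s_0$, preserving their sum. This moves the point by at most $n^2s$ in $\ell_1$. For a suitable inverse-polynomial $s$, we obtain $x\in P\cap s\mathbb Z^V$ with

$$F(x)\ge(1-c/e)f(O)-\varepsilon/4,\qquad\hat G_j(x)\le G_j(x)\le2\Lambda.$$

**Coarsening.** Apply Lemma 9 to the grids $s,2s,\dots,s_0/2$. The values of $\delta$ sum to at most $\delta_0\sum_{k\ge1}2^{-k/3}\le4\delta_0$. Since $f(O)\ge1$, the final point $\bar x\in P\cap s_0\mathbb Z^V$ satisfies

$$F(\bar x)\ge(1-8\delta_0)F(x)-104\delta_0\ge(1-c/e-3\varepsilon/4)f(O),$$

$$\hat G_j(\bar x)\le e^{176K\delta_0}(1+2\Lambda)\le6\Lambda=:b.$$

**The cost of the support.** Let $T=\operatorname{supp}(\bar x)$ and fix $j$. Color the elements of $T$ independently and uniformly with $r=2/s_0$ colors. A given class contains $i$ with probability $s_0/2\le1-e^{-\bar x_i}$, so its expected cost is at most $b$. Hence some coloring has class costs summing to at most $rb$.

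Split each class into singletons, each of cost at most $1\le b$. Within a class, keep merging two pieces whose union costs at most $b$. Suppose that a class $S$ ends with $N$ pieces. Any two of them together cost more than $b$, so superadditivity gives $\lfloor N/2\rfloor b\le g_j(S)$. Thus $N\le2g_j(S)/b+1$.

Summing over the classes, $T$ is a union of at most $3r$ sets of cost at most $b$. By (4),

$$g_j(T)\le6\Lambda\Big(\frac{12}{s_0}\Big)^p\le\Big(\frac{CK^4\Delta}{\varepsilon^3}\Big)^p.$$

The last step uses $\Lambda\le2(8K)^p$, $1/s_0\le2\Delta/\delta_0^3$ and $p\ge1$.

**The output.** Swap rounding gives a base $B\subseteq T$ with $\mathbb Ef(B)\ge F(\bar x)$. Every such base meets the overflow bound. Since $f\le n$, the best of polynomially many trials has value at least $F(\bar x)-\varepsilon/4$ with high probability. ∎

For the lower bound we hide a random cheap set, as in [SF]. Here the cost must also be supermodular and satisfy (2).

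*Proof of Theorem 2.* Let $n=2k$ and $r=k/2^q$, and let $A$ be a uniformly random $k$-subset of $V$.

**The cost function.** For $S\subseteq V$, write $a=|S\cap A|$, $b=|S\setminus A|$, $t=a+b$ and $u=\min\{t,2b+r\}$. Define

$$g_A(S)=u^q+q(t-u)u^{q-1}.$$

Regard this as a function of real $a,b\ge0$. Where $a\le b+r$, it equals $t^q$. Where $a\ge b+r$, its partial derivatives are

$$\partial_a=qu^{q-1},\qquad\partial_b=qu^{q-1}+2q(q-1)(t-u)u^{q-2},$$

$$\partial_{aa}=0,\qquad\partial_{ab}=2q(q-1)u^{q-2},\qquad\partial_{bb}=4q(q-1)(q-2)(t-u)u^{q-3}.$$

The first derivatives are continuous across the boundary, nonnegative, and nondecreasing in both variables. So $g_A$ is monotone and supermodular. It also satisfies

$$u^q\le g_A(S)\le\min\{t^q,\ qtu^{q-1}\}.$$

**Its curvature.** Suppose that $g_A(S)\le g_A(T)=\rho^q$. Then both sets have $b\le u\le\rho$.

If $\rho<r$, both have $t=u$, so their union costs at most $(2\rho)^q$. If $\rho\ge r$, their union has $b\le2\rho$, $u\le5\rho$ and $t\le k+2\rho\le(2^q+2)\rho$. It then costs at most $q(2^q+2)5^{q-1}\rho^q$.

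In both cases $g_A(S\cup T)\le20^q\rho^q\le Kg_A(T)$, which implies (2).

**Indistinguishability.** Take the uniform matroid of rank $k$ and the budget $\theta=k^q2^{-q(q-2)}$. The base $A$ is feasible, because $g_A(A)\le qkr^{q-1}\le\theta$.

Call $S$ *balanced* if $|a-b|\le r$. A balanced set has $g_A(S)=|S|^q$. By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability at most $2e^{-r^2/(2n)}=2^{-\Omega_\gamma(n)}$.

Fix the algorithm's random bits and run it with the oracle $|S|^q$. Unless it makes $2^{\Omega_\gamma(n)}$ queries, its queries and its output are all balanced with probability greater than $1/2$. In that event it behaves identically on $g_A$, and its output costs $k^q=2^{q(q-2)}\theta$. ∎

### 3.4 The Dual Problem

**Corollary 10 (Min-Max Bases).** *For fixed $\gamma<1$, minimizing $\max_jg_j(B)$ over the bases of a matroid has a randomized polynomial-time $O_\gamma(\Delta^p)$-approximation.*

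*Proof.* Let $\theta_0$ be the least value such that the elements with $\max_jg_j(i)\le\theta_0$ contain a base. By (4), the optimum lies in $[\theta_0,(2n)^p\theta_0]$. If $\theta_0=0$, that base is optimal. Otherwise, apply Theorem 1 with $f=0$ to a geometric sequence of common budgets covering this range. ∎

Taking $m=1$ gives a constant factor for minimum-cost bases. Taking a graphic matroid gives a constant factor for spanning trees with a supermodular load at each node.

*Proof idea for Theorem 3.* In an assignment we can shift mass around a cycle of jobs and machines. Each machine then sees one coordinate rise and one fall, so its second-order change is nonpositive. This replaces Lemma 9 and adds only one job per machine. Appendix A.3 gives the complete proof.

## 4 Conclusions and Remarks

Under the curvature condition of [ST], sparse systems of supermodular budgets behave like linear ones up to a constant factor. They have a relaxation that can be solved from value queries, and its solutions can be rounded with a loss independent of the size of the instance. Theorem 2 shows that this loss must grow superpolynomially in $1/(1-\gamma)$.

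Our algorithm is of theoretical interest: its constants are large, and the degree of its running time grows with $p$. It would be useful to find a fast combinatorial algorithm with similar guarantees. We also leave open whether the factor $\Delta^p$ can be reduced to a power of $\log\Delta$.

## A Complete Proofs

### A.1 Growth of the Extensions (Lemma 4)

(a) Split $R(x)$ into two parts by independent fair coins. Each part is distributed as $R(x/2)$, so (3) gives the first inequality. The random set defining $\hat G(2y)$ is a union of two independent copies of the one defining $\hat G(y)$. This gives the second.

(b) First let $\lambda=1+v$ with $0\le v\le1$. We claim that

$$\hat G(\lambda x)\le\hat G(x)+2v\,\hat G(2x).$$

For $v\ge1/2$, this follows from monotonicity. For $v<1/2$, put $a_i=1-e^{-x_i}$ and $b_i=1-e^{-2x_i}$. Since $x_i\le1$, we have $1-e^{-vx_i}\le vx_i\le2va_i$. Therefore

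$$1-e^{-\lambda x_i}=a_i+e^{-x_i}(1-e^{-vx_i})\le a_i+2v(b_i-a_i).$$

Convexity of $G$ along $b-a\ge0$ proves the claim. By (a) and Bernoulli's inequality,

$$\hat G(\lambda x)\le(1+4Kv)\hat G(x)\le\lambda^{4K}\hat G(x).$$

For $\lambda\ge2$, repeated use of (a) gives the factor $(2K)^{\lceil\log_2\lambda\rceil}\le\lambda^{2\log_2(2K)}\le\lambda^{4K}$.

(c) Let $R$ be the random set defining $\hat G(y)$. Then $\partial_i\hat G(y)=\mathbb E\,g(i\mid R)$. By (3) and $g(i)\le1$, this lies in $[0,K(1+\hat G(y))]$. ∎

### A.2 The Fractional Solution (Lemma 6)

We use the regret bound for projected gradient ascent [Z]. This method chooses $x_t\in P$ before seeing a vector $v_t$. If $\|v_t\|_2\le M$ in each of $N$ rounds, then

$$\frac1N\sum_{t=1}^N\langle v_t,\mathbf 1_O-x_t\rangle\le M\sqrt{n/N}. \tag{7}$$

In each round we estimate the costs at the current point $x$. We either *reject* $x$, having found $j$ with $G_j(x)\ge(1+\eta/2)\Lambda$, or *accept* it, knowing that $G_j(x)\le(1+\eta)\Lambda$ for all $j$.

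**Rejected points.** Let $L_x$ be given by Theorem 5 for $g_j$, and take $v=-\nabla L_x$. Since $g_j(O)\le1$,

$$\langle v,\mathbf 1_O-x\rangle=L_x(x)-L_x(\mathbf 1_O)\ge\eta/2. \tag{8}$$

**Accepted points.** Let $\ell_i=f(i\mid V\setminus\{i\})$ and $h(S)=f(S)-\ell(S)$. Then $h$ is monotone and submodular, and $\ell(O)\ge(1-c)f(O)$. Let $H$ be the multilinear extension of $h$, and take

$$v=\ell+\int_0^1e^{t-1}\nabla H(tx)\,dt.$$

Monotonicity and submodularity give $\langle\nabla H(tx),\mathbf 1_O\rangle\ge h(O)-H(tx)$. Also $\langle\nabla H(tx),x\rangle=\frac d{dt}H(tx)$. Integrating,

$$\langle v,\mathbf 1_O-x\rangle\ge\ell(O)-\langle\ell,x\rangle+(1-1/e)h(O)-H(x)\ge(1-c/e)f(O)-F(x). \tag{9}$$

**Conclusion.** We give the online method estimates of these vectors with $\ell_1$ error at most $\eta/8$. Their norms are polynomially bounded. After polynomially many rounds, the right side of (7) is at most $\eta/8$.

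Some round therefore has $\langle v,\mathbf 1_O-x\rangle\le\eta/4$ for the exact vector $v$. By (8), its point was accepted. By (9), that point has $F(x)\ge(1-c/e)f(O)-\eta/4$. We estimate $F$ to within $\eta/4$ at every accepted point and return the best one. ∎

### A.3 Load Balancing (Theorem 3)

We adapt the forest rounding of [LST]. Cycle canceling on multilinear extensions has also been used for submodular utilities in fair allocation; see [CKKM].

Take the partition matroid on job–machine pairs. As in Corollary 10, guess a common budget between the optimum and $1+\eta$ times the optimum, and normalize it to $1$. Lemma 6 gives a fractional assignment $x$ with $G_j(x)\le(1+\eta)\Lambda$. It uses only pairs of singleton cost at most $1$.

**Canceling cycles.** Consider the bipartite graph of pairs with $0<x_{ij}<1$. Suppose that it has a cycle $i_1,j_1,\dots,i_k,j_k$, with indices taken cyclically. Compute positive estimates $w_{ij}$ of $\partial G_j/\partial x_{ij}$, accurate to within $\zeta$.

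Move an amount $\lambda_a$ of job $i_a$ from machine $j_{a-1}$ to machine $j_a$, where

$$w_{i_aj_a}\lambda_a=w_{i_{a+1}j_a}\lambda_{a+1}\qquad(1\le a<k).$$

These equations determine the $\lambda_a$ up to a common factor, and all of them have the same sign. The estimated first-order change is zero on $j_1,\dots,j_{k-1}$. Choose the sign so that it is nonpositive on $j_k$. Then scale the move until some coordinate reaches $0$ or $1$.

On each machine of the cycle, exactly two coordinates change, in opposite directions. By multilinearity and supermodularity, the only higher-order term is nonpositive. So each $G_j$ increases by at most $2\zeta$.

Every such step removes an edge. For an inverse-polynomial $\zeta$, we therefore reach a forest with $G_j(x)\le(1+2\eta)\Lambda$ for all $j$.

**Rounding the forest.** Root each tree at a machine. Every fractional job has degree at least two, so we can assign it to one of its children. Each machine receives at most one such job, of singleton cost at most $1$. The jobs already assigned integrally to machine $j$ cost at most $G_j(x)$.

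By (2), the final load is at most $1+K\Lambda(1+2\eta)$. Taking $\eta$ small enough gives the factor $1+K\Lambda+\varepsilon$.

**The lower bound.** In the proof of Theorem 2, give two machines the costs $g_A$ and $g_{V\setminus A}$. The partition $(A,V\setminus A)$ has maximum load at most $\theta$. Both costs equal $|S|^q$ on balanced sets, and the complement of a balanced set is balanced. Every partition has a part of size at least $k$. The same argument shows that, with subexponentially many queries, the output has maximum load at least $k^q=2^{q(q-2)}\theta$ with probability greater than $1/2$. ∎
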